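\documentclass[twoside]{siamltex}

\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{{\itshape Remark}}
\newcommand{\Lo}{{L^2(\omega)}}
\newcommand{\LO}{{L^2(\Omega)}}
\newcommand{\Li}{{L^\infty(\Omega)}}

\title{A Short Proof of Second Order Sufficient Conditions for Semilinear Elliptic Control Problems with BV-Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the sufficient second order optimality conditions of Casas and Kunisch for the control of monotone semilinear elliptic equations, in dimensions two and three, with a total variation cost. It rests on one expansion of the cost, obtained from the adjoint state of the reference control. It uses neither differentiability of the control-to-state mapping nor continuity of the second derivative of the cost. Under the original hypotheses, quadratic growth is obtained for all controls whose states are uniformly close to the reference state. The necessary second order conditions follow from the same expansion. For the Euclidean total variation it is also shown that the curvature term in the necessary condition may be added to the sufficient one, which answers a question of Casas and Kunisch.
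\end{abstract}

\begin{AMS}
35J61, 49J52, 49K20
\end{AMS}

\begin{keywords}
optimal control, functions of bounded variation, second order optimality conditions, quadratic growth, semilinear elliptic equations
\end{keywords}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SECOND ORDER CONDITIONS FOR BV-CONTROLS}{SECOND ORDER CONDITIONS FOR BV-CONTROLS}

\section{Introduction}
\label{S1}

The subject of this note is the control problem
\[
\mbox{\rm (P)}\quad \min_{u \in U} J(u) = \frac12\int_\Omega|y_u - y_d|^2\,dx + \alpha\int_\omega|\nabla u| + \frac\beta2\Big(\int_\omega u\,dx\Big)^2 + \frac\gamma2\int_\omega u^2\,dx,
\]
in which $U = BV(\omega)\cap\Lo$ and the state $y_u$ solves
\begin{equation}
-\Delta y + f(x,y) = u\chi_\omega \ \text{ in } \Omega,\qquad y = 0 \ \text{ on } \partial\Omega.
\label{E1.1}
\end{equation}
Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\in\{2,3\}$, $\omega\subset\Omega$ is open, $y_d\in\LO$, $\alpha>0$, and $\beta,\gamma\ge0$. The nonlinearity is nondecreasing and of class $C^2$ in $y$, with the uniformity specified in Section \ref{S2}.

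Problem (P) was analysed by Casas and Kunisch \cite{CK}. The result that we regard as their main one, \cite[Theorem 5.2]{CK}, concerns a stationary control at which the second derivative of the smooth part of $J$ is coercive, with respect to the linearized state, on an extended critical cone. It asserts that $J$ then grows quadratically in the state. For $\gamma>0$, \cite[Theorem 5.3]{CK} gives quadratic growth in the control under a corresponding coercivity in the control. We prove both theorems, with no additional hypothesis.

The proof in \cite{CK} applies Taylor's formula on the segment joining two controls. This produces a second derivative at an intermediate control, which has to be compared with the one at the reference control, with an error measured by the linearized state. That comparison is imported from \cite[Lemma 2.7]{Casas2012}. The same route was taken later for problems with control bounds. It is written out in \cite[Lemmas 2.7 and 3.6--3.8]{CDJ}, where one estimates the intermediate state, the intermediate linearized state, the intermediate adjoint state, and finally four terms in the difference of the second derivatives. See \cite{CM} for smaller critical cones, and \cite{FJ} for recent criteria that imply the coercivity hypothesis.

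In the proof below there is no intermediate control. We subtract two state equations and test the difference with the reference adjoint state. This gives the remainder in the second order expansion of the cost as an explicit sum of two integrals, both visibly small. The implicit function theorem and the comparison of second derivatives are not needed, nor is any compactness or contradiction argument. From the theory of elliptic equations we take only the solvability of \eqref{E1.1} and one standard linear estimate. The complete argument consists of Proposition \ref{P2.1} and the proof of Theorem \ref{T3.1}.

The separate ingredients are known. Expanding the cost with a fixed adjoint state is classical in control theory. For elliptic equations it underlies the study of strong minima, under control bounds, by Bayen, Bonnans and Silva \cite{BBS}, which is the closest earlier work in method. Vexler \cite{Vexler} also works without a control-to-state mapping, for problems with a Tikhonov term and box constraints. The comparison of the state increment with the linearized state appears in \cite{Casas2012} and \cite[Lemma 2.7]{CDJ}. The distinction between directions inside and outside the cone is that of \cite{CK}. Our point is that the expansion, with its remainder measured by the state increment, replaces all the remaining work. It also improves the conclusion: closeness of the states suffices, and the growth constant $\delta/8$ of \cite{CK} can be replaced by any number below the coercivity constant $\delta$.

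The note is arranged as follows. The expansion is derived in Section \ref{S2}, and the sufficient conditions are proved in Section \ref{S3}. Section \ref{S4}, which is not needed for that proof, treats the results that depend on the vector norm in the total variation. There we recover the necessary conditions \cite[Theorems 5.1 and 5.4]{CK} and answer the question raised in the last remark of \cite[Section 5]{CK}.

\section{Analysis of the state equation and of the smooth part of the cost}
\label{S2}\setcounter{equation}{0}

The assumptions on $f$ are those of \cite{CK}. It is a Borel function on $\Omega\times\mathbb R$, of class $C^2$ in $y$, and, after discarding a null set of points $x$,
\begin{align}
&f(\cdot,0)\in L^{\hat p}(\Omega) \text{ for some } \hat p>n/2, \text{ and } f_y\ge0,\label{E2.1}\\
&f_y \text{ and } f_{yy} \text{ are bounded on } \Omega\times[-N,N] \text{ for every } N,\label{E2.2}\\
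&f_{yy}(x,\cdot) \text{ is uniformly continuous on } [-N,N], \text{ uniformly in } x, \text{ for every } N.\label{E2.3}
\end{align}
We use two textbook facts. First, for each $u\in\Lo$ equation \eqref{E1.1} has exactly one solution $y_u\in H_0^1(\Omega)\cap\Li$; see \cite[\S4.2]{Troltzsch}. Second, if $0\le c\in\Li$, $b\in\LO$, and $\zeta\in H_0^1(\Omega)$ solves $-\Delta\zeta+c\zeta=b$, then
\begin{equation}
\|\zeta\|_\LO+\|\zeta\|_\Li\le C_\Omega\|b\|_\LO,
\label{E2.4}
\end{equation}
with $C_\Omega$ independent of $c$. For $c=0$ this is \cite[Theorem 8.16]{GT}, because $2>n/2$. In general, the weak maximum principle bounds $|\zeta|$ by the solution $\psi\in H_0^1(\Omega)$ of $-\Delta\psi=|b|$.

Write $J=F+\alpha G$ with $G(u)=\int_\omega|\nabla u|$. Fix $\bar u\in U$, and set
\[
\bar y=y_{\bar u},\qquad A=-\Delta+f_y(x,\bar y).
\]
The adjoint state $\bar\varphi\in H_0^1(\Omega)$ and the linearized state $z_v\in H_0^1(\Omega)$, for $v\in\Lo$, are defined by
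\[
A\bar\varphi=\bar y-y_d,\qquad Az_v=v\chi_\omega.
\]
By \eqref{E2.4} and \eqref{E2.2}, both $\bar\varphi$ and $q:=1-\bar\varphi f_{yy}(x,\bar y)$ are bounded. We define two continuous forms on $\Lo$ by
\begin{align}
F'(\bar u)v&=\int_\omega\Big(\bar\varphi+\gamma\bar u+\beta\int_\omega\bar u\,ds\Big)v\,dx,\label{E2.5}\\
F''(\bar u)v^2&=\int_\Omega qz_v^2\,dx+\gamma\|v\|^2_\Lo+\beta\Big(\int_\omega v\,dx\Big)^2.\label{E2.6}
\end{align}
These are the expressions found in \cite{CK} for the derivatives of $F$. Here they serve as definitions, and the next result justifies the notation.

In this section and the next, $w=y_u-\bar y$. The symbol $o(1)$ stands for any quantity whose modulus is at most $\eta(\|w\|_\Li)$, where $\eta$ does not depend on $u$ or $x$, and $\eta(t)\to0$ as $t\to0$.

\begin{proposition}
\label{P2.1}
For all $u\in\Lo$, with $v=u-\bar u$ and $w=y_u-\bar y$,
\begin{align}
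&\|w\|_\LO+\|w\|_\Li\le C_\Omega\|v\|_\Lo,\label{E2.7}\\
&\|z_v-w\|_\LO=o(1)\|w\|_\LO,\label{E2.8}\\
&F(u)=F(\bar u)+F'(\bar u)v+\frac12F''(\bar u)v^2+o(1)\|w\|^2_\LO.\label{E2.9}
\end{align}
\end{proposition}

\begin{proof}
Subtracting the two state equations gives $-\Delta w+cw=v\chi_\omega$, where $c=\int_0^1f_y(x,\bar y+tw)\,dt$ is bounded and nonnegative. So \eqref{E2.7} is a case of \eqref{E2.4}. The same equation can be written as
\begin{equation}
Aw+r=v\chi_\omega,\qquad r=f(x,\bar y+w)-f(x,\bar y)-f_y(x,\bar y)w.
\label{E2.10}
\end{equation}
By Taylor's formula in one real variable and \eqref{E2.3},
\[
r=\frac12f_{yy}(x,\bar y)w^2+e,\qquad |e|= o(1)w^2 \ \text{ a.e.\ in } \Omega.
\]
In particular $\|r\|_\LO=o(1)\|w\|_\LO$. Since $A(z_v-w)=r$, estimate \eqref{E2.4} yields \eqref{E2.8}.

Testing \eqref{E2.10} with $\bar\varphi$ gives $\int_\Omega(\bar y-y_d)w\,dx=\int_\omega\bar\varphi v\,dx-\int_\Omega\bar\varphi r\,dx$. Hence
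\begin{align*}
\frac12\|y_u-y_d\|^2_\LO-\frac12\|\bar y-y_d\|^2_\LO&=\int_\Omega\Big((\bar y-y_d)w+\frac12w^2\Big)dx\\
&=\int_\omega\bar\varphi v\,dx+\frac12\int_\Omega qw^2\,dx-\int_\Omega\bar\varphi e\,dx.
\end{align*}
The other two terms of $F$ are quadratic in $u$, so they expand without remainder. Therefore
\[
F(u)-F(\bar u)-F'(\bar u)v-\frac12F''(\bar u)v^2=\frac12\int_\Omega q\,(w-z_v)(w+z_v)\,dx-\int_\Omega\bar\varphi e\,dx.
\]
Both integrals are $o(1)\|w\|^2_\LO$, the first by \eqref{E2.8} and the second by the bound on $e$.
\end{proof}

\section{Sufficient second order optimality conditions}
\label{S3}\setcounter{equation}{0}

Whichever vector norm is used to define the total variation, $G$ is finite and convex on $U$. Thus its directional derivatives exist and satisfy $G'(\bar u;v)\le G(\bar u+v)-G(\bar u)$. We put
\[
D(v)=F'(\bar u)v+\alpha G'(\bar u;v),\qquad C^\tau_{\bar u}=\{v\in U: D(v)\le\tau\|z_v\|_\LO\},
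\]
and take the first order condition in the form
\begin{equation}
D(v)\ge0\quad\forall v\in U.
\label{E3.1}
\end{equation}
In \cite{CK} one assumes instead that $F'(\bar u)v+\alpha\langle\bar\lambda,\nabla v\rangle=0$ for all $v\in U$, where $\bar\lambda$ is a subgradient at $\nabla\bar u$ of the norm of vector measures. This implies \eqref{E3.1}, since $\langle\bar\lambda,\nabla v\rangle\le G'(\bar u;v)$.

\begin{theorem}
\label{T3.1}
Assume \eqref{E2.1}--\eqref{E2.3}. Let $\bar u\in U$ satisfy \eqref{E3.1} and, for some $\delta>0$ and $\tau>0$,
\begin{equation}
F''(\bar u)v^2\ge\delta\|z_v\|^2_\LO\quad\forall v\in C^\tau_{\bar u}.
\label{E3.2}
\end{equation}
Then for each $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that
\begin{equation}
J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2_\LO\le J(u)
\label{E3.3}
\end{equation}
for all $u\in U$ with $\|y_u-\bar y\|_\Li\le\varepsilon$, and in particular for all $u\in U$ with $\|u-\bar u\|_\Lo\le\varepsilon/C_\Omega$. If $\gamma>0$, there is also $\kappa'>0$ such that, for the same controls,
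\begin{equation}
J(\bar u)+\frac{\kappa'}2\|u-\bar u\|^2_\Lo\le J(u).
\label{E3.4}
\end{equation}
\end{theorem}

\begin{proof}
Let $M=\|q\|_\Li$, so that by \eqref{E2.6}
\begin{equation}
F''(\bar u)v^2\ge\gamma\|v\|^2_\Lo-M\|z_v\|^2_\LO.
\label{E3.5}
\end{equation}
Every $v\in U$ with $\|z_v\|_\LO\le2\tau/(\delta+M)$ satisfies
\begin{equation}
D(v)+\frac12F''(\bar u)v^2\ge\frac\delta2\|z_v\|^2_\LO.
\label{E3.6}
\end{equation}
For $v\in C^\tau_{\bar u}$ this follows from \eqref{E3.1} and \eqref{E3.2}. For $v\notin C^\tau_{\bar u}$ it follows from \eqref{E3.5} and $D(v)>\tau\|z_v\|_\LO\ge\frac{\delta+M}2\|z_v\|^2_\LO$.

Now let $v=u-\bar u$. By \eqref{E2.9} and the convexity of $G$,
\begin{equation}
J(u)-J(\bar u)\ge D(v)+\frac12F''(\bar u)v^2+o(1)\|w\|^2_\LO.
\label{E3.7}
\end{equation}
By \eqref{E2.8}, $\|z_v\|_\LO=(1+o(1))\|w\|_\LO$. So \eqref{E3.6} applies once $\|w\|_\Li$ is small, and
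\[
J(u)-J(\bar u)\ge\Big(\frac\delta2+o(1)\Big)\|w\|^2_\LO.
\]
This proves \eqref{E3.3}. The statement about $\|u-\bar u\|_\Lo$ follows from \eqref{E2.7}.

Finally, insert \eqref{E3.1} and \eqref{E3.5} into \eqref{E3.7}. For $\varepsilon$ small enough,
\[
J(u)-J(\bar u)\ge\frac\gamma2\|v\|^2_\Lo-\frac{M+1}2\|w\|^2_\LO.
\]
Bounding $\|w\|^2_\LO$ by \eqref{E3.3} gives \eqref{E3.4} with $\kappa'=\gamma\kappa/(\kappa+M+1)$.
\end{proof}

Theorem \ref{T3.1} contains \cite[Theorem 5.2]{CK}. It also contains \cite[Theorem 5.3]{CK}, where it is assumed that $\gamma>0$ and $F''(\bar u)v^2\ge\delta\|v\|^2_\Lo$ on $C^\tau_{\bar u}$. Indeed, by \eqref{E2.4} that hypothesis implies \eqref{E3.2} with $\delta/C_\Omega^2$ in place of $\delta$. For related comparisons of the two kinds of coercivity, in parabolic problems, see \cite{CT}.

\begin{remark}
\label{R3.2}
The proof applies to any finite convex functional $G$ on $U$. The Laplacian may be replaced by $-\operatorname{div}(a\nabla\,\cdot\,)+a_0$, with $a$ a bounded, uniformly elliptic matrix and $0\le a_0\in\Li$. One then uses the transposed matrix in the equation for $\bar\varphi$.
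\end{remark}

\begin{remark}
\label{R3.3}
By Proposition \ref{P2.1}, every local minimizer satisfies \eqref{E3.1}. Moreover, \eqref{E3.1} is equivalent to the multiplier rule of \cite[Theorem 4.2]{CK} recalled above. To see the remaining implication, let $g$ be the norm on vector measures for which $G(u)=g(\nabla u)$. Then \eqref{E3.1} reads $-F'(\bar u)v/\alpha\le g'(\nabla\bar u;\nabla v)$. Applied to $\pm v$, this shows that the left side vanishes when $\nabla v=0$, so it is a linear function of $\nabla v$. The Hahn--Banach theorem extends it to a linear form $\bar\lambda$ on all vector measures $\nu$, with
\[
\langle\bar\lambda,\nu\rangle\le g'(\nabla\bar u;\nu)\le g(\nabla\bar u+\nu)-g(\nabla\bar u)\le g(\nu).
\]
Hence $\bar\lambda$ is continuous and belongs to $\partial g(\nabla\bar u)$.
\end{remark}

\section{The influence of the vector norm}
\label{S4}\setcounter{equation}{0}

Recall that $G(u)$ is the supremum of $\int_\omega u\operatorname{div}\phi\,dx$ over all $\phi\in C_0^\infty(\omega)^n$ with $|\phi(x)|\le1$ in $\omega$. The Euclidean norm $|\cdot|_2$ gives $G(u)=|\nabla u|(\omega)$, and the norm $|\cdot|_\infty$ gives $G(u)=\sum_j|\partial_{x_j}u|(\omega)$. Here $|\mu|$ denotes the Euclidean total variation measure of $\mu$.

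For the Euclidean norm we write $\nabla\bar u=\bar h|\nabla\bar u|$, with $|\bar h|_2=1$, and let $h_v$ be the density of the absolutely continuous part of $\nabla v$ with respect to $|\nabla\bar u|$. The curvature term of \cite{CK} is
\[
K(v)=\int_\omega\big(|h_v|_2^2-(\bar h\cdot h_v)^2\big)\,d|\nabla\bar u|\in[0,\infty].
\]
For the norm $|\cdot|_\infty$, we let $h_{v,j}$ be the corresponding density of $\partial_{x_j}v$ with respect to $|\partial_{x_j}\bar u|$.

\subsection{Necessary conditions for the two norms}
\label{S4.1}

The next statement combines \cite[Theorems 5.1 and 5.4]{CK}. Local minimality may be understood in the norm of $\Lo$ or in that of $U$.

\begin{theorem}
\label{T4.1}
Assume \eqref{E2.1}--\eqref{E2.3}, and let $\bar u$ be a local minimizer of {\rm (P)}.
\begin{enumerate}
\item For the norm $|\cdot|_2$, we have $F''(\bar u)v^2+\alpha K(v)\ge0$ for all $v\in U$ with $D(v)=0$ and $|h_v|_2\in L^2(|\nabla\bar u|)$.
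\item For the norm $|\cdot|_\infty$, we have $F''(\bar u)v^2\ge0$ on the $\Lo$-closure of the set of $v\in U$ with $D(v)=0$ and $h_{v,j}\in L^2(|\partial_{x_j}\bar u|)$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, if $(\nabla v)_s$ is the singular part of $\nabla v$ and $\rho>0$, then
\[
G(\bar u+\rho v)=\int_\omega|\bar h+\rho h_v|_2\,d|\nabla\bar u|+\rho|(\nabla v)_s|(\omega).
\]
The Cauchy--Schwarz inequality and $t\le(1+t^2)/2$ give
\[
0\le\frac{|\bar h+\rho h_v|_2-1-\rho\,\bar h\cdot h_v}{\rho^2}\le\frac12|h_v|_2^2.
\]
As $\rho\searrow0$, the quotient converges pointwise to $\frac12(|h_v|_2^2-(\bar h\cdot h_v)^2)$. By dominated convergence,
\[
G(\bar u+\rho v)=G(\bar u)+\rho G'(\bar u;v)+\frac{\rho^2}2K(v)+o(\rho^2).
\]
Together with Proposition \ref{P2.1} and $D(v)=0$, this yields
\[
0\le J(\bar u+\rho v)-J(\bar u)=\frac{\rho^2}2\big(F''(\bar u)v^2+\alpha K(v)\big)+o(\rho^2).
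\]
In the second case, make the same computation for each scalar measure $\partial_{x_j}\bar u$. The curvature terms vanish, because $\bar h=\pm1$ for a scalar measure. The resulting inequality passes to the closure by the continuity of $F''(\bar u)$ on $\Lo$.
\end{proof}

\subsection{The curvature term for the Euclidean norm}
\label{S4.2}

In this subsection the norm is $|\cdot|_2$. Casas and Kunisch ask whether their sufficient conditions remain sufficient when $F''(\bar u)v^2$ is replaced by $F''(\bar u)v^2+\alpha K(v)$. They do, because $K(u-\bar u)=0$ whenever $\nabla u$ is singular with respect to $|\nabla\bar u|$, and such controls are plentiful. We construct them by the well-known discretization of the coarea formula (see the discussion in \cite{KR}), choosing the levels so as to avoid a given measure.

\begin{lemma}
\label{L4.2}
Let $\mu$ be a finite positive Borel measure on $\omega$, and let $u\in U$. There are $u_k\in U$ such that $u_k\to u$ in $\Lo$, $\limsup_kG(u_k)\le G(u)$, and each $\nabla u_k$ is singular with respect to $\mu$.
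\end{lemma}

\begin{proof}
Fix $\eta>0$. By \cite[Theorem 3.9]{AFP}, there are $p_j\in C^\infty(\omega)$ with $p_j\to u$ in $L^1(\omega)$ and $G(p_j)\to G(u)$. Let $T_N$ be truncation at the levels $\pm N$. Then $G(T_Np_j)\le G(p_j)$, while in $\Lo$ we have $T_Np_j\to T_Nu$ as $j\to\infty$ and $T_Nu\to u$ as $N\to\infty$. Hence there is a bounded continuous $p\in U$ with
\[
\|p-u\|_\Lo\le\eta,\qquad G(p)\le G(u)+\eta.
\]
For $s\in(0,1)$ set $p^s=\eta\lceil p/\eta-s\rceil$, so that $|p^s-p|\le\eta$. Up to a constant, $p^s$ is a finite sum of functions $\eta\chi_{\{p>\eta(i+s)\}}$ with distinct $i\in\mathbb Z$. Thus
\[
G(p^s)\le m(s):=\eta\sum_{i\in\mathbb Z}G\big(\chi_{\{p>\eta(i+s)\}}\big).
\]
The coarea formula $G(p)=\int_{\mathbb R}G(\chi_{\{p>t\}})\,dt$, see \cite[Theorem 3.40]{AFP}, gives $\int_0^1m(s)\,ds=G(p)$. So $m(s)\le G(p)$ for a set of $s$ of positive measure.

The relatively closed sets $E_s=\{x\in\omega:p(x)/\eta-s\in\mathbb Z\}$, $0<s<1$, are pairwise disjoint, so all but countably many are $\mu$-null. Choose $s$ with $m(s)\le G(p)$ and $\mu(E_s)=0$. Since $p^s$ is locally constant off $E_s$, its gradient is concentrated on $E_s$. Taking $\eta=1/k$ and $u_k=p^s$ completes the proof.
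\end{proof}

\begin{theorem}
\label{T4.3}
Assume \eqref{E2.1}--\eqref{E2.3}, and let $G$ be defined by the Euclidean norm. Let $\bar u\in U$ and $\delta,\tau>0$ satisfy
\begin{equation}
F''(\bar u)v^2+\alpha K(v)\ge\delta\|z_v\|^2_\LO\quad\forall v\in C^\tau_{\bar u}.
\label{E4.1}
\end{equation}
Then \eqref{E3.2} holds with $\tau/2$ in place of $\tau$. Consequently, if $\bar u$ also satisfies \eqref{E3.1}, the conclusions of Theorem \ref{T3.1} hold: we have \eqref{E3.3}, and also \eqref{E3.4} when $\gamma>0$.
\end{theorem}

\begin{proof}
Let $0\ne v\in C^{\tau/2}_{\bar u}$. Then $z_v\neq0$, and hence $D(v)<\tau\|z_v\|_\LO$. By the definition of $G'(\bar u;v)$, there is $\rho>0$ with
\[
F'(\bar u)(\rho v)+\alpha\big[G(\bar u+\rho v)-G(\bar u)\big]<\tau\|z_{\rho v}\|_\LO.
\]
Apply Lemma \ref{L4.2} with $u=\bar u+\rho v$ and $\mu=|\nabla\bar u|$, and set $v_k=u_k-\bar u$. Then $v_k\to\rho v$ in $\Lo$ and, for large $k$,
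\[
D(v_k)\le F'(\bar u)v_k+\alpha\big[G(u_k)-G(\bar u)\big]<\tau\|z_{v_k}\|_\LO.
\]
Thus $v_k\in C^\tau_{\bar u}$. The Lebesgue decomposition of $\nabla v_k$ with respect to $|\nabla\bar u|$ is $-\bar h|\nabla\bar u|+\nabla u_k$, so $h_{v_k}=-\bar h$ and $K(v_k)=0$. Now \eqref{E4.1} gives $F''(\bar u)v_k^2\ge\delta\|z_{v_k}\|^2_\LO$. Let $k\to\infty$ and divide by $\rho^2$.
\end{proof}

The second condition proposed in \cite{CK} has $\|v\|^2_\Lo$ on the right side of \eqref{E4.1}. By \eqref{E2.4} it implies \eqref{E4.1} with another $\delta$. Together with \eqref{E3.1} and $\gamma>0$, it therefore yields \eqref{E3.4}.

\section{Conclusions}

The sufficient second order conditions for (P) follow from the expansion in Proposition \ref{P2.1} and the convexity of the total variation. The necessary conditions require in addition one application of dominated convergence. For the Euclidean norm, the curvature term is admissible in the sufficient conditions. By Theorem \ref{T4.3}, however, it does not weaken them, apart from a change of $\tau$. Narrowing the gap between the necessary and the sufficient conditions by means of this term would therefore require a different cone.

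\end{document}
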